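\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the bang-bang property\\ for a semilinear heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
L.~Wang and Q.~Yan proved the bang-bang property of time optimal null controls for the semilinear Dirichlet heat equation on a bounded $C^2$ domain of $\mathbb{R}^d$. The nonlinearity is locally Lipschitz and satisfies a sign condition. The controls act on a non-empty open subset and take values in a ball of $L^q$, where $d<q<\infty$ and $q\geq 2$. We give a short proof of their theorem. Apart from standard facts on the heat kernel, it uses only the classical null controllability of the linear equation on a whole time interval, with cost $e^{C/T}$. An explicit averaging formula replaces the observability estimate from measurable sets, and a finite sum of linear corrections replaces Kakutani's fixed point theorem.
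\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\geq 1$, be a bounded domain of class $C^2$, and let $\omega\subset\Omega$ be open and non-empty. We write $\chi_D$ for the characteristic function of a set $D$, and $C_0(\Omega)$ for the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. Fix $M>0$ and $q\in[2,\infty)$ with $q>d$. The controls are taken from
\[
\mathcal{U}\triangleq\{u:[0,\infty)\to L^q(\Omega)\ \text{measurable}:\ \|u(t)\|_{L^q(\Omega)}\leq M\ \text{for a.e. } t>0\}.
\]
On the nonlinearity $f:\mathbb{R}\to\mathbb{R}$ we make two assumptions:

\medskip
\noindent $(H_1)$ $f$ is Lipschitz on bounded sets;

\noindent $(H_2)$ $sf(s)\geq 0$ for every real $s$.
\medskip

\noindent Given $y_0\in C_0(\Omega)\setminus\{0\}$ and $u\in\mathcal{U}$, let $y(\cdot;y_0,u)$ be the solution, continuous in time with values in $C_0(\Omega)$, of
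\begin{equation}\label{state}
\left\{
\begin{array}{ll}
y_t-\Delta y+f(y)=\chi_\omega u&\text{in }\Omega\times(0,\infty),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The problem is to reach zero as early as possible:
\[
(P)\qquad T^*\triangleq\inf\{T>0:\ y(T;y_0,u)=0\ \text{for some }u\in\mathcal{U}\}.
\]
A control $u^*\in\mathcal{U}$ is optimal if $y(T^*;y_0,u^*)=0$. Our aim is a simpler proof of the following theorem of L.~Wang and Q.~Yan \cite[Theorem 1.1]{WY}.

\begin{Theorem}\label{Bang}
Under the above assumptions, every optimal control $u^*$ of $(P)$ satisfies $\|u^*(t)\|_{L^q(\Omega)}=M$ for a.e. $t\in(0,T^*)$.
\end{Theorem}

The existence of optimal controls is a separate result of \cite{WY}, which we neither use nor reprove.

The case of a linear equation with $\omega=\Omega$ goes back to Fattorini \cite{Fa}. If the constraint is slack on a set $E$ of positive measure, he skips a short piece of the trajectory and cancels the resulting error by averaging its free evolution over $E$. Mizel and Seidman \cite{MS} isolated the property behind this argument, namely null controllability from measurable sets of times. G.~Wang \cite{W} established it for the heat equation with arbitrary $\omega$.

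Semilinear equations were treated by Phung, L.~Wang and Zhang \cite{PWZ} for globally Lipschitz $f$, and then in \cite{WY}. Both proofs have two main ingredients. The first is an $L^1$ observability estimate from $\omega\times E$ for the heat equation with a bounded potential $a(x,t)$ \cite{PW,PWZ}. It is deduced from an interpolation inequality at one time. On a general $C^2$ domain, that inequality is proved with localized frequency functions and propagation of smallness; see also the later presentation \cite{Ph}. The recent extension to measurable subsets of space-time \cite{WZ} relies on it too. The second ingredient is Kakutani's theorem, applied to a set-valued map whose compactness and upper semicontinuity must be checked.

The proof below needs neither ingredient. The only result of control theory that we quote concerns the linear equation
\begin{equation}\label{linear}
\left\{
\begin{array}{ll}
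z_t-\Delta z+az=g&\text{in }\Omega\times(0,T),\\
z=0&\text{on }\partial\Omega\times(0,T),\\
z(0)=z_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with a control that may act at all times. It is due to Fursikov and Imanuvilov \cite{FI}. With the stated cost, it is the dual form of the observability inequality of Fern\'andez-Cara and Zuazua \cite{FZ}.

\begin{Lemma}[\cite{FI,FZ}]\label{Classical}
Let $B$ be an open ball with $\overline B\subset\Omega$, and let $L\geq 0$. There is $C=C(\Omega,B,L)>0$ with the following property. For all $T\in(0,1]$, $a\in L^\infty(\Omega\times(0,T))$ with $|a|\leq L$, and $z_0\in L^2(\Omega)$, there is a function $g$, vanishing outside $B\times(0,T)$, such that
\[
\|g\|_{L^2(\Omega\times(0,T))}\leq e^{C/T}\|z_0\|_{L^2(\Omega)}
\]
and the solution of \eqref{linear} satisfies $z(T)=0$.
\end{Lemma}

\begin{Remark}
Lemma~\ref{Classical} is the textbook consequence of the global Carleman estimate. It involves no measurable set of times, no $L^\infty$ bound on the control and no nonlinearity. These three issues are all handled below.
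\end{Remark}

The main idea is that Fattorini's averaging still works when $\omega\neq\Omega$, provided one averages the control of Lemma~\ref{Classical}, and does so over short windows. Near a density point, $E$ fills all but a small fraction $\eta$ of an interval of length $h$. The control can therefore be moved into $E$ by letting it evolve freely for a time of order $\eta h$. The part that leaks out of $\omega$ during this delay carries a factor $e^{-c/(\eta h)}$, which beats the cost $e^{C/h}$ when $\eta$ is small. To our knowledge this step is new.

The other devices are borrowed. Skipping a piece of the trajectory comes from \cite{Fa,MS}. The iteration over shrinking intervals is that of Lebeau and Robbiano \cite{LR} (see also \cite{Mi,Ma}), placed at a density point as in \cite{W,PW}. For the nonlinear term we use the classical continuation method, discretized by Euler's scheme. A related Newton-type construction of null controls, for smoother $f$ and whole time intervals, appears in \cite{LMM}.

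Section 2 recalls two standard estimates and carries out the averaging. Section 3 adds the nonlinear term and proves Theorem~\ref{Bang}.

\section{Preliminary results}

From now on all equations carry the homogeneous Dirichlet condition, solutions are understood through Duhamel's formula, and $\|\cdot\|_\infty$ is the essential supremum over the domain of the function.

The Dirichlet heat semigroup is strongly continuous on $C_0(\Omega)$ and contractive in the supremum norm. It maps $L^q(\Omega)$ into $C_0(\Omega)$ with norm at most $t^{-d/(2q)}$, which is integrable at $t=0$ (see e.g. \cite{CH}). Hence, if $f$ is globally Lipschitz with constant $L$, the equation $y_t-\Delta y+f(y)=F$ has exactly one solution in $C([0,T];C_0(\Omega))$ for each $y(0)\in C_0(\Omega)$ and $F\in L^\infty(0,T;L^q(\Omega))$. By Gronwall's inequality, solutions $y,\widehat y$ with sources $F,\widehat F$ satisfy
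\begin{equation}\label{stability}
\|y(t)-\widehat y(t)\|_\infty\leq e^{Lt}\bigl(\|y(0)-\widehat y(0)\|_\infty+t\|F-\widehat F\|_\infty\bigr).
\end{equation}
The same statements hold for \eqref{linear} when $|a|\leq L$. After truncation of $f$, \eqref{stability} also gives uniqueness for \eqref{state} under $(H_1)$.

Let $U(t,s)$ be the evolution operator of $\partial_t-\Delta+a$ on $L^2(\Omega)$, where $|a|\leq L$. Then $e^{-L(t-s)}U(t,s)$ corresponds to the non-negative potential $a+L$, so the comparison principle gives, for $t>s$,
\begin{equation}\label{gauss}
|U(t,s)\psi|(x)\leq\frac{e^{L(t-s)}}{(4\pi(t-s))^{d/2}}\int_\Omega e^{-\frac{|x-x'|^2}{4(t-s)}}|\psi(x')|\,dx'.
\end{equation}

The next lemma produces a null control that acts only during $E$ and is very small outside $\omega$.

\begin{Lemma}\label{Delay}
For each $L\geq 0$ there are $A>0$, $\eta>0$ and $h_*\in(0,1]$, depending only on $\Omega$, $\omega$ and $L$, with the following property. Let the number $h$ and the measurable set $E\subset\mathbb{R}$ satisfy
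\begin{equation}\label{dense}
0<h\leq h_*,\qquad |(0,h)\setminus E|\leq\eta h.
\end{equation}
Let $|a|\leq L$, $\mu>0$, and $z_0\in C_0(\Omega)$ with $\|z_0\|_\infty\leq\mu e^{-A/h}$. Then there is $p\in L^\infty(\Omega\times(0,h))$ with
\begin{equation}\label{bounds}
p=0\ \text{ for }t\notin E,\qquad |p|\leq\mu,\qquad |p|\leq\mu e^{-2A/h}\ \text{ for }x\notin\omega,
\end{equation}
such that the solution of \eqref{linear} with $T=h$ and source $p$ satisfies $z(h)=0$.
\end{Lemma}

\begin{proof}
Fix a ball $B$ with $r\triangleq\dist(B,\mathbb{R}^d\setminus\omega)>0$. With $C$ from Lemma~\ref{Classical}, set
\[
A\triangleq 2C+1,\qquad \eta\triangleq\min\Bigl\{\frac16,\frac{r^2}{24A}\Bigr\},\qquad \sigma\triangleq\eta h.
\]
Lemma~\ref{Classical} gives a control $g$ on $B\times(0,h/2)$ that drives $z_0$ to zero at time $h/2$. Thus
\begin{equation}\label{null}
U(h,0)z_0+\int_0^{h/2}U(h,s)g(s)\,ds=0,
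\end{equation}
and by the Cauchy--Schwarz inequality
\begin{equation}\label{cost}
\|g\|_{L^1(\Omega\times(0,h/2))}\leq|\Omega|e^{2C/h}\|z_0\|_\infty\leq|\Omega|e^{-1/h}\mu.
\end{equation}

For $0<s<h/2$ the interval $(s+\sigma,s+3\sigma)$ lies in $(0,h)$. By \eqref{dense}, the set $E_s\triangleq E\cap(s+\sigma,s+3\sigma)$ has measure at least $\sigma$. Define
\[
p(t)\triangleq\int_0^{h/2}\frac{\chi_{E_s}(t)}{|E_s|}\,U(t,s)g(s)\,ds,
\]
where the integrand is zero for $t\notin E_s$. In particular $p(t)=0$ for $t\notin E$. Since $U(h,t)U(t,s)=U(h,s)$, Fubini's theorem gives
\[
\int_0^hU(h,t)p(t)\,dt=\int_0^{h/2}U(h,s)g(s)\,ds.
\]
By \eqref{null}, the source $p$ therefore drives $z_0$ to zero at time $h$.

It remains to bound $p$. For $t\in E_s$ we have $\sigma<t-s<3\sigma$, and $g(s)$ vanishes outside $B$. Hence \eqref{gauss} and \eqref{cost} give
\[
|p(x,t)|\leq\Bigl[e^L|\Omega|(\eta h)^{-1-d/2}e^{-1/h}\Bigr]\,\mu\,\exp\Bigl(-\frac{\dist(x,B)^2}{12\eta h}\Bigr).
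\]
Choose $h_*\leq 1$ so that the bracket is at most $1$ for $0<h\leq h_*$. For $x\notin\omega$ we have $\dist(x,B)^2\geq r^2\geq 24A\eta$, and \eqref{bounds} follows.
\end{proof}

\section{Proof of Theorem~\ref{Bang}}

We first show that a control of size $\mu$ on $\omega\times E$ reduces the distance to a given trajectory from $\mu e^{-A/h}$ to $\mu e^{-2A/h}$.

\begin{Proposition}\label{Step}
Let $f$ be globally Lipschitz with constant $L$. Take $A,\eta,h_*$ from Lemma~\ref{Delay}, with $h_*$ decreased so that $2h_*e^L\leq1$, and let $h,E$ satisfy \eqref{dense}. Let $\overline y\in C([0,h];C_0(\Omega))$ solve $\overline y_t-\Delta\overline y+f(\overline y)=F$, where $F\in L^\infty(0,h;L^q(\Omega))$. Let $\mu>0$ and $w_0\in C_0(\Omega)$ satisfy $\|w_0\|_\infty\leq\mu e^{-A/h}$. Then there is $v\in L^\infty(\Omega\times(0,h))$, with $|v|\leq\mu$ and $v=0$ for $t\notin E$, such that the solution of
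\[
y_t-\Delta y+f(y)=F+\chi_\omega v,\qquad y(0)=\overline y(0)+w_0
\]
satisfies $\|y(h)-\overline y(h)\|_\infty\leq\mu e^{-2A/h}$.
\end{Proposition}

\begin{proof}
Put $\theta\triangleq\mu e^{-2A/h}$. Mollifying $f$ gives a smooth function $\phi$ with $|\phi-f|\leq\theta/4$, $|\phi'|\leq L$ and $\phi''$ bounded. Fix an integer $N\geq1$ with
\[
2e^{2L}\mu^2\|\phi''\|_\infty/N\leq\theta/2.
\]

We add $w_0$ in $N$ equal parts. Set $Y_0\triangleq\overline y$. For $j=1,\dots,N$, apply Lemma~\ref{Delay} with $a=\phi'(Y_{j-1})$, $z_0=w_0/N$, and $\mu/N$ in place of $\mu$. This gives $p_j$ and $z_j$ with
\[
(z_j)_t-\Delta z_j+\phi'(Y_{j-1})z_j=p_j,\qquad z_j(0)=w_0/N,\qquad z_j(h)=0,
\]
and we set $Y_j\triangleq Y_{j-1}+z_j$. By \eqref{stability}, $\|z_j\|_\infty\leq2e^L\mu/N$.

The function $v\triangleq p_1+\dots+p_N$ satisfies \eqref{bounds}. Adding the equations of $\overline y,z_1,\dots,z_N$, we obtain
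\[
(Y_N)_t-\Delta Y_N+f(Y_N)=F+v+R,\qquad Y_N(0)=y(0),\qquad Y_N(h)=\overline y(h),
\]
where $R\triangleq f(Y_N)-f(Y_0)-\sum_{j=1}^N\phi'(Y_{j-1})z_j$. By Taylor's formula,
\[
|R|\leq\frac\theta2+\sum_{j=1}^N\bigl|\phi(Y_j)-\phi(Y_{j-1})-\phi'(Y_{j-1})z_j\bigr|
\leq\frac\theta2+\frac N2\|\phi''\|_\infty\Bigl(\frac{2e^L\mu}{N}\Bigr)^2\leq\theta.
\]
The sources in the equations for $Y_N$ and $y$ differ by $(1-\chi_\omega)v+R$, which is bounded by $2\theta$. So \eqref{stability} gives $\|y(h)-Y_N(h)\|_\infty\leq2he^L\theta\leq\theta$.
\end{proof}

The final distance in Proposition~\ref{Step} is exactly the initial distance allowed on an interval of length $h/2$. The proposition can therefore be iterated with the same $\mu$.

\begin{proof}[Proof of Theorem~\ref{Bang}]
Suppose that the conclusion fails for an optimal control $u^*$, with state $y^*\in C([0,T^*];C_0(\Omega))$. Then for some $\varepsilon>0$ the set
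\[
E\triangleq\{t\in(0,T^*):\ \|u^*(t)\|_{L^q(\Omega)}\leq M-\varepsilon\}
\]
has positive measure. Let $\widetilde f$ be a globally Lipschitz function, with constant $L$, such that $\widetilde f(s)=f(s)$ for $|s|\leq\|y^*\|_\infty+1$. Take $A,\eta,h_*$ from Proposition~\ref{Step}, and fix $\mu>0$ with
\begin{equation}\label{mu}
|\Omega|^{1/q}\mu\leq\varepsilon,\qquad e^{LT^*}(1+T^*)\mu\leq1.
\end{equation}

Let $\tau\in(0,T^*)$ be a Lebesgue density point of $E$. Choose a positive $h_0<\min\{h_*,\tau/2\}$ such that $|(\tau-2h,\tau)\setminus E|\leq\eta h$ for $0<h\leq h_0$. Set
\[
h_k\triangleq2^{-k}h_0,\qquad t_k\triangleq\tau-2h_k,\qquad k\geq0.
\]
Then $t_{k+1}-t_k=h_k$ and $|(t_k,t_{k+1})\setminus E|\leq\eta h_k$. By continuity of $y^*$, there is $\delta\in(0,t_0)$ with $\|y^*(t_0-\delta)-y^*(t_0)\|_\infty\leq\mu e^{-A/h_0}$.

We construct $v$, with $|v|\leq\mu$ and $v=0$ for $t\notin E$, such that the solution of
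\begin{equation}\label{new}
y_t-\Delta y+\widetilde f(y)=\chi_\omega(u^*+v)\ \text{ in }\Omega\times(t_0,T^*),\qquad y(t_0)=y^*(t_0-\delta)
\end{equation}
satisfies
\begin{equation}\label{induction}
\|y(t_k)-y^*(t_k)\|_\infty\leq\mu e^{-A/h_k}\qquad\text{for all }k\geq0.
\end{equation}
For $k=0$ this holds by the choice of $\delta$. Suppose that $v$ has been defined up to time $t_k$ and that \eqref{induction} holds for this $k$. Apply Proposition~\ref{Step}, translated to $(t_k,t_{k+1})$, with the nonlinearity $\widetilde f$ and $\overline y=y^*$. It defines $v$ on that interval and gives \eqref{induction} for $k+1$, because $2/h_k=1/h_{k+1}$. Finally, put $v=0$ on $[\tau,T^*]$.

Since $v$ is bounded, the solution of \eqref{new} belongs to $C([t_0,T^*];C_0(\Omega))$. Letting $k\to\infty$ in \eqref{induction} gives $y(\tau)=y^*(\tau)$, so $y(T^*)=y^*(T^*)=0$ by uniqueness. By \eqref{stability} and \eqref{mu}, $|y-y^*|\leq1$ on $\Omega\times[t_0,T^*]$, and therefore $\widetilde f(y)=f(y)$. Moreover $\|u^*(t)+v(t)\|_{L^q(\Omega)}\leq M$ for a.e. $t\in(t_0,T^*)$, because $v(t)=0$ off $E$ and $\|v(t)\|_{L^q(\Omega)}\leq\varepsilon$ on $E$. Hence the control
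\[
\widetilde u(t)\triangleq
\begin{cases}
u^*(t),&0\leq t<t_0-\delta,\\
(u^*+v)(t+\delta),&t_0-\delta\leq t<T^*-\delta,\\
0,&t\geq T^*-\delta
\end{cases}
\]
belongs to $\mathcal{U}$. Its state in \eqref{state} equals $y^*(t)$ on $[0,t_0-\delta]$ and $y(t+\delta)$ on $[t_0-\delta,T^*-\delta]$. This state vanishes at time $T^*-\delta$, contrary to the definition of $T^*$.
\end{proof}

\begin{Remark}
The argument does not use $(H_2)$. In \cite{WY}, that condition ensures that solutions are global and that optimal controls exist. Once an optimal control with state in $C([0,T^*];C_0(\Omega))$ is given, $(H_1)$ suffices.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{CH} T.~Cazenave and A.~Haraux, \emph{An Introduction to Semilinear Evolution Equations}, Oxford University Press, 1998.

\bibitem{Fa} H.~O.~Fattorini, Time-optimal control of solutions of operational differential equations, \emph{J. Soc. Indust. Appl. Math. Ser. A Control} 2 (1964), 54--59.

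\bibitem{FZ} E.~Fern\'andez-Cara and E.~Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LMM} J.~Lemoine, I.~Mar\'in-Gayte and A.~M\"unch, Approximation of null controls for semilinear heat equations using a least-squares approach, arXiv:2008.12656.

\bibitem{Ma} F.~Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

\bibitem{Mi} L.~Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

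\bibitem{MS} V.~J.~Mizel and T.~I.~Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, \emph{SIAM J. Control Optim.} 35 (1997), 1204--1216.

\bibitem{Ph} K.~D.~Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, arXiv:1802.05949.

\bibitem{PW} K.~D.~Phung and G.~Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\bibitem{PWZ} K.~D.~Phung, L.~Wang and C.~Zhang, Bang-bang property for time optimal control of semilinear heat equation, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 477--499.

\bibitem{W} G.~Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, \emph{SIAM J. Control Optim.} 47 (2008), 1701--1720.

\bibitem{WY} L.~Wang and Q.~Yan, Bang-bang property of time optimal controls for some semilinear heat equation, arXiv:1510.03673.

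\bibitem{WZ} M.~Wang and C.~Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

\end{thebibliography}

\end{document}
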